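# Lower bounds and approximation schemes for outlier-resistant location estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Schulman showed that data can be reduced to a small core-set for the outlier-resistant losses of robust statistics. We ask how much time is then needed to find a single $(1+\varepsilon)$-approximate center, in a Euclidean space whose dimension is part of the input. The answer depends on how smoothly the loss levels off at the outlier threshold.

Assuming randomized Gap-ETH, the optimal dependence on $\varepsilon$ is $2^{\Theta(1/\varepsilon)}$ for the truncated distance and $2^{\Theta(1/\sqrt\varepsilon)}$ for the Hampel and Andrews losses. For Tukey's biweight we give a randomized algorithm with running time $nd\cdot2^{O(\varepsilon^{-1/3})}$, and a Gap-ETH lower bound of $2^{\Omega(\varepsilon^{-1/4})}$. None of the four problems has a fully polynomial approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

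For the biweight, $1/3$ is unconditionally the correct exponent for the number of statistical queries (with inverse-polynomial tolerance, additive error, and data in the unit ball).

## 1 Introduction

### 1.1 Outlier-resistant estimation problems

Let $\mu$ be a probability distribution on $n$ points of $\mathbb R^d$. An *M-estimator of location* minimizes
$$f(x)=\mathbb E_{p\sim\mu}\,\rho(\|x-p\|^2),\qquad f^*=\min_{x\in\mathbb R^d}f(x).$$
We consider losses $\rho$ that are constant beyond an outlier threshold, scaled so that $\rho(t)=1$ for $t\ge1$. On $[0,1]$ the main examples are the following (see [1] for the middle two).

- **Truncated distance:** $\rho(t)=\sqrt t$.
- **Hampel:** $\frac{d}{dr}\rho(r^2)$ is proportional to $\min\{r,\ r_1,\ r_1(1-r)/(1-r_2)\}$, where $0<r_1\le r_2<1$.
- **Andrews:** $\rho(t)=\sin^2(\pi\sqrt t/2)$.
- **Tukey biweight:** $\rho(t)=1-(1-t)^3$.

Feldman and Schulman [15] take the truncated distance as their key case, regarding it as a simplified biweight. They note how little is known about the complexity of optimizing M-estimators. Their core-sets confine the dependence on $n$ to one linear term and some logarithms. What remains is the cost of optimizing over the core-set, and that is our subject.

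**Results, in brief:** This cost is governed by the order $s$ to which $1-\rho$ vanishes at the threshold; see Table 1. In particular, under Gap-ETH the truncated distance is much harder than the biweight that it simplifies.

| Loss | $s$ | Resource | Lower bound | Upper bound | Theorems |
|---|---|---|---|---|---|
| Truncated distance | 1 | time | $2^{\Omega(\varepsilon^{-1})}$ | $2^{O(\varepsilon^{-1})}$ | 3.1, 4.7 |
| Hampel, Andrews | 2 | time | $2^{\Omega(\varepsilon^{-1/2})}$ | $2^{O(\varepsilon^{-1/2})}$ | 3.1, 4.4 |
| Tukey | 3 | time | $2^{\Omega(\varepsilon^{-1/4})}$ | $2^{O(\varepsilon^{-1/3})}$ | 3.1, 4.4 |
| Tukey | 3 | statistical queries | $2^{\Omega(\varepsilon^{-1/3}/\log^{2/3}(1/\varepsilon))}$ | $2^{O(\varepsilon^{-1/3})}$ | 3.5, 4.5 |

Table 1: Factors polynomial in $n$ and $d$ are omitted. The time lower bounds assume randomized Gap-ETH. The last row is unconditional. It concerns additive error $\varepsilon$, data in the unit ball, and tolerance $(\varepsilon/d)^C$ for a large constant $C$.

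Roughly, a center that encodes $N$ independent choices changes a typical squared distance by $1/N$. Within $1/N$ of the threshold the loss varies by $N^{-s}$. So accuracy $\varepsilon$ can detect about $\varepsilon^{-1/s}$ choices. For $s=3$ our worst-case reduction loses one more factor of $N$, and we do not close the resulting gap for unrestricted algorithms.

### 1.2 Literature

**Algorithms.** Dimension-free approximation schemes for centers are usually obtained by guessing a sample that nearly determines the optimum [18, 2, 19]. These methods give exponents at least linear in $1/\varepsilon$. Our problem is also mode finding for the kernel $1-\rho$. Lee et al. [20] and Luo, Musco and Widdershoven [21] study mode finding with the stronger requirement of relative error in $1-f$. For Gaussian and related kernels they obtain exponents of order $\varepsilon^{-2}$ times logarithmic factors. We know of no earlier scheme with exponent $o(1/\varepsilon)$ for any of our losses.

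Moving toward randomly guessed data points is a known way to handle outliers [11]. Lemma 4.2 is the standard majorization behind reweighted least squares and mean shift [9].

**Hardness.** Hardness is known for densest balls [3], or equivalently box-kernel modes [21], for several high-breakdown estimators [5], and for Tukey *regression* [8]. These results do not determine the dependence on $\varepsilon$ for the problems above.

Rescaling a linear-size gap instance to get a bound in terms of $\varepsilon$ is an idea we take from learning theory; see [17]. Comparing Rademacher and Gaussian sums is a familiar source of hardness gadgets, as in [6]. Lemma 3.3 refines an inequality of Eaton [14]. The query lower bound uses the pairwise-correlation method [16], with a hidden direction [10] carrying a periodic perturbation as in [7].

## 2 Preliminaries

**Definition 2.1.** A *loss* is a concave function $\rho:[0,\infty)\to[0,1]$ such that $\rho(0)=0$, $\rho(t)=1$ exactly when $t\ge1$, and $r\mapsto\rho(r^2)$ is Lipschitz. It has *order* $s$ if $1-\rho(1-u)=(A+o(1))u^s$ as $u\downarrow0$, for some $A>0$. For an integer $s\ge2$, it is *$s$-smooth* if $w=\rho'$ exists on $[0,\infty)$ and $w^{1/(s-1)}$ is Lipschitz.

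Every loss is nondecreasing and satisfies $\rho(t)\ge\min\{t,1\}$. The truncated distance has order 1. The Hampel and Andrews losses have order 2 and are 2-smooth. The biweight has order 3 and is 3-smooth, since $w(t)=3(1-t)_+^2$.

Throughout, $0<\varepsilon\le1/2$ and $x^*$ minimizes $f$. Constants in $O(\cdot)$ and $\lesssim$ may depend on $\rho$. Algorithms are randomized and succeed with probability at least $3/4$. In upper bounds, arithmetic operations, square roots and evaluations of $\rho$ and $\rho'$ have unit cost. Since $f^*\le1$, lower bounds for additive error $\varepsilon$ also apply to the factor $1+\varepsilon$.

Let $G=([N],E)$ be a 3-regular loopless multigraph. We write $\mathbb E_i$ and $\mathbb E_{ij}$ for averages over its vertices and its randomly oriented edges. For $x\in\mathbb R^N$, let $\operatorname{cut}(x)$ be the fraction of edges whose endpoints get different signs, with $\operatorname{sgn}0=1$. Let $\operatorname{mc}(G)=\max_x\operatorname{cut}(x)$.

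Randomized Gap-ETH [13, 22] asserts the following for some $c,\eta'>0$. No randomized $O(2^{cN})$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates an $\eta'$ fraction of the clauses. Randomized ETH is the same assertion for deciding satisfiability. The linear-size gap-preserving reductions to Max-Cut [23, 4] and the quasi-linear PCP theorem [12] give the following standard fact.

**Fact 2.2.** *There is $\eta>0$ such that finding $x$ with $\operatorname{cut}(x)\ge\operatorname{mc}(G)-\eta$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It requires time $2^{\Omega(N)}$ under randomized Gap-ETH, and $2^{N/\operatorname{polylog}N}$ under randomized ETH.*

The next lemma lets us describe instances by distributions, and add offsets to squared distances.

**Lemma 2.3.** *Let $(\zeta,t)\in\mathbb R^N\times[0,1]$ be random, with $\|\zeta\|^2+t\le1$, and put*
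$$\bar f(x)=\mathbb E\,\rho(\|x-\zeta\|^2+t).$$
*For a suitable $n=\operatorname{poly}(N/\varepsilon)$, draw $n$ independent copies and let $\mu$ be uniform on the points $p_j=(\zeta_j,\sqrt{t_j}\,e_j)\in\mathbb R^{N+n}$. With probability at least $0.99$, every $(x,x')$ with $f(x,x')\le f^*+\varepsilon$ satisfies $\bar f(x)\le\min\bar f+3\varepsilon$.*

*Proof.* Let $\hat f(x)=f(x,0)$, the empirical version of $\bar f$. Both functions are Lipschitz and equal 1 for $\|x\|\ge2$. Hoeffding's inequality on a net of this ball gives $\sup|\hat f-\bar f|\le\varepsilon/2$ with probability $0.99$.

If $\|x'\|>2$ then $f(x,x')=1\ge\hat f(x)$. Otherwise we use
$$\|(x,x')-p_j\|\ge(\|x-\zeta_j\|^2+t_j)^{1/2}-|x'_j|,\qquad \frac1n\sum_j|x'_j|\le\frac2{\sqrt n}.$$
In both cases $f(x,x')\ge\hat f(x)-\varepsilon$ for large enough $n$. Hence $\hat f(x)\le\min\hat f+2\varepsilon$, and the claim follows. □

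These points lie in the unit ball. By the Lipschitz condition their coordinates may be rounded to $O(\log(N/\varepsilon))$ bits.

## 3 Lower bounds

**Theorem 3.1.** *Let $\rho$ have order $h\in\{1,2\}$, or let $\rho$ be the biweight and $h=4$. Consider finding $x$ with $f(x)\le f^*+\varepsilon$, given $\varepsilon$ and $n$ equally weighted points in the unit ball of $\mathbb R^d$.*

*(i) Time $\operatorname{poly}(n,d,1/\varepsilon)$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(ii) Under randomized Gap-ETH, time $2^{c\varepsilon^{-1/h}}\operatorname{poly}(n,d)$ is impossible for some $c>0$.*

*(iii) Under randomized ETH, time $2^{\varepsilon^{-\theta}}\operatorname{poly}(n,d)$ is impossible for every $\theta<1/h$.*

Say that $\rho$ *encodes cuts at scale $N^{-h}$* if for every $\eta>0$ there is $c>0$ with the following property. Given $G$ with $N$ large, one can sample in polynomial time a pair $(\zeta,t)$ as in Lemma 2.3, for which
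$$\bar f(x)\le\min\bar f+cN^{-h}\quad\Longrightarrow\quad\operatorname{cut}(x)\ge\operatorname{mc}(G)-\eta.$$
This property implies Theorem 3.1, by Fact 2.2 and Lemma 2.3 with $\varepsilon=cN^{-h}/3$. We establish it in Lemmas 3.2 and 3.4.

### 3.1 Losses of order one and two

**Lemma 3.2.** *A loss of order $s\in\{1,2\}$ encodes cuts at scale $N^{-s}$.*

*Proof.* Put $\Lambda=1/4$ if $s=1$ and $\Lambda=3/2$ if $s=2$. Define
$$V(z)=(s-1+z)_+^s+(s-1-z)_+^s,\qquad \psi(z)=V(z)-\Lambda z^2.$$
If $s=1$ then $\psi(z)=1-(|z|-2)^2/4$. If $s=2$ then $\psi(z)$ equals $2+z^2/2$ for $|z|\le1$, and $3-(|z|-2)^2/2$ otherwise. In both cases $\psi(2)>0$ and
$$\psi(z)\le\psi(2)-(|z|-2)^2/4.\tag{1}$$

We will choose a small constant $\gamma$ and then a much smaller constant $\alpha$. Here $o(1)$ refers to $\alpha\to0$, uniformly in $G$ and $x$. Put $\tau=\alpha^3/N$. Fix $t_0\in(0,1)$ at which $\rho$ is differentiable; by concavity $\rho'(t_0)>0$. The distribution is obtained by normalizing the following masses.

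- For each vertex $i$ and each sign, place mass $1/N$ at $\zeta=\pm\alpha e_i$, with $\|\zeta\|^2+t=1-(s-1)\tau$.
- For each edge $ij$ and each sign, place mass $\gamma/|E|$ at $\zeta=\pm\alpha(e_i-e_j)$, with $\|\zeta\|^2+t=1$.
- Place an *anchor* at $\zeta=0$, $t=t_0$, of rational mass $(1+o(1))\,4A\Lambda\tau^{s-1}/(\alpha\rho'(t_0))$.

The total mass $M$ is bounded independently of $N$. Write $x=\tau\xi/(2\alpha)$ and $Q=\mathbb E_i\xi_i^2$, so that $\|x\|^2=\alpha\tau Q/4$. The slack $1-\|x-\zeta\|^2-t$ of a vertex atom or an edge atom is, respectively,
$$\tau(s-1\pm\xi_i-\alpha Q/4)\qquad\text{or}\qquad\tau(\pm(\xi_i-\xi_j)-\alpha Q/4).\tag{2}$$
These slacks never exceed $1-t\le2\alpha^2$. So an atom of slack $u$ has $1-\rho=(A+o(1))u_+^s$.

Let $A\tau^sH(\xi)$ be the mass-weighted sum of $1-\rho$ over the vertex and edge atoms, minus the anchor's mass times $\rho(t_0+\|x\|^2)-\rho(t_0)$. Then $\bar f=\text{const}-A\tau^sH/M$. For a maximum cut $\xi\in\{\pm2\}^N$, (2) gives
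$$H(\xi)=\psi(2)+4^s\gamma\operatorname{mc}(G)+o(1).\tag{3}$$

Now consider any $x$. If $\|x\|\ge3\alpha$, all slacks in (2) are negative and $H\le0$. Otherwise the anchor contributes $-(1+o(1))\Lambda Q$. Dropping the terms $-\alpha Q/4$ in (2) can only increase $H$, so
$$H(\xi)\le\mathbb E_i\psi(\xi_i)+\gamma\,\mathbb E_{ij}|\xi_i-\xi_j|^s+o(1)(1+Q).$$

Let $\nu^2=\mathbb E_i(|\xi_i|-2)^2$, so $Q\le8+2\nu^2$. We have $|a+b|^s\le|a|^s+8|b|+b^2$ for $|a|\le4$. Taking $a=2\operatorname{sgn}\xi_i-2\operatorname{sgn}\xi_j$ and using regularity gives
$$\mathbb E_{ij}|\xi_i-\xi_j|^s\le4^s\operatorname{cut}(x)+16\nu+4\nu^2.$$
By (1), for small $\gamma$ and $\alpha$,
$$\begin{aligned}H(\xi)&\le\psi(2)+4^s\gamma\operatorname{cut}(x)-\nu^2/8+16\gamma\nu+o(1)\\&\le\psi(2)+4^s\gamma\operatorname{cut}(x)+O(\gamma^2)+o(1).\end{aligned}$$

Choose $\alpha$ so that the $o(1)$ terms are at most $\gamma^2$, and compare with (3). If $H(\xi)\ge\max H-\gamma^2$ then $\operatorname{cut}(x)\ge\operatorname{mc}(G)-O(\gamma)$. A difference of $\gamma^2$ in $H$ is a difference of $\Omega(N^{-s})$ in $\bar f$. □

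### 3.2 The biweight

The preceding construction fails for $s=3$, because a center concentrated on one coordinate then beats every cut. We instead put the data on the cube, which slightly favors centers with coordinates of equal magnitude.

Let $\sigma$ be uniform on $\{\pm1\}^N$, and let $X$ be a standard Gaussian with density $\phi$. Write a center as $x=2ry/\sqrt N$ with $r\ge0$ and $\|y\|=1$, and put $S_y=\langle y,\sigma\rangle$. For the biweight,
$$1-\rho(\|x-\sigma/\sqrt N\|^2)=(4/N)^3\,r^3(S_y-r)_+^3.\tag{4}$$
Define
$$\Gamma(r)=r^3\,\mathbb E(X-r)_+^3,\qquad\Delta(y,r)=\mathbb E(X-r)_+^3-\mathbb E(S_y-r)_+^3.$$
Convolution preserves log-concavity, so $\Gamma$ is strictly log-concave on $(0,\infty)$. It tends to 0 at both ends. Hence it attains its maximum $\Gamma_*$ at a unique $r_*>0$. Call $y$ *flat* if every $|y_i|$ equals $N^{-1/2}$.

**Lemma 3.3.** *Always $\Delta(y,r)\ge0$. Along any sequence with $N\to\infty$ and $r\to r_*$:*

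*(i) if $\Delta(y,r)\to0$, then $\|y\|_\infty\to0$ and $\Delta(y,r)\ge(\phi(r_*)/2-o(1))\|y\|_4^4$;*

*(ii) if $y$ is flat, then $\Delta(y,r)=(\phi(r_*)/2+o(1))/N$.*

*Proof.* Let $K(z)=\mathbb E(X-z)_+^3-\mathbb E(\sigma_1-z)_+^3$. This function is even, because $X$ and $\sigma_1$ are symmetric and have the same first three moments. It is positive for $z\ge1$.

On $[0,1]$, the function $-K'(z)/3=\mathbb E(X-z)_+^2-(1-z)^2/2$ has second derivative $2\Pr[X>z]-1\le0$. It vanishes at 0 and is positive at 1, so it is nonnegative. Thus $K\ge K(1)>0$ on $[0,1]$, and $K$ is positive everywhere. Also $K$ is bounded and continuous, and $\int K=(\mathbb EX^4-1)/4=1/2$.

Discard the zero coordinates of $y$, and assume $0<y_1\le y_2\le\cdots$. With independent Gaussians $X_j$, put $W_i=\sum_{j<i}y_jX_j+\sum_{j>i}y_j\sigma_j$. Replacing one variable at a time gives
$$\Delta(y,r)=\sum_iy_i^3\,\mathbb E\,K\big((r-W_i)/y_i\big).\tag{5}$$
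Every term is nonnegative. Since $\Pr[|W_i|\le2]\ge3/4$, the last term is bounded away from 0 whenever $\|y\|_\infty$ is. So $\Delta\to0$ forces $\|y\|_\infty\to0$.

Suppose now that $\|y\|_\infty\to0$, and fix $b\in(0,1)$. For $i\ge2$, $W_i$ has a density $h_i$, and term $i$ of (5) equals
$$y_i^4\int K(z)\,h_i(r-y_iz)\,dz.$$
Call $i$ *late* if $\sum_{j<i}y_j^2\ge b$, and *early* otherwise. For late $i$, the characteristic function of $W_i$ is bounded by $e^{-b\omega^2/2}$. At each $\omega$ it converges to $e^{-\omega^2/2}$, uniformly in $i$. By Fourier inversion $h_i\to\phi$ uniformly, so each late term is $(\phi(r_*)/2+o(1))y_i^4$.

The early coordinates carry at most $b+o(1)$ of $\sum y_i^2$. Being the smallest, they carry at most that fraction of $\sum y_i^4$. Letting $b\to0$ proves (i).

For flat $y$, the first term of (5) is $O(N^{-3/2})$, and $h_i\le\sqrt{N/(i-1)}$ for $i\ge2$. The early terms therefore total $O(\sqrt b/N+N^{-3/2})$. Letting $b\to0$ proves (ii). □

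**Lemma 3.4.** *The biweight encodes cuts at scale $N^{-4}$.*

*Proof.* Fix a small $\gamma>0$. With probability $1-\gamma$, draw a uniform sign vector. Otherwise draw a random edge, and a uniform sign vector that differs on its endpoints. Let $\zeta$ be this vector divided by $\sqrt N$, and let $t=0$. The density of the sign vector relative to the uniform distribution is $1-\gamma\,\mathbb E_{ij}\sigma_i\sigma_j$.

For differentiable $F$ and $U$ uniform on $[-1,1]$, we have $\mathbb E[\sigma_1F(c+y_1\sigma_1)]=y_1\mathbb EF'(c+y_1U)$. Apply this twice in (4). It shows that $H=(N/4)^3(1-\bar f)$ satisfies
$$H(y,r)=\Gamma(r)-r^3\Delta(y,r)-\gamma\,\mathbb E_{ij}[y_iy_jM_{ij}],\qquad M_{ij}=6r^3\,\mathbb E(S_y^{ij}-r)_+.$$
Here $S_y^{ij}$ is $S_y$ with $\sigma_i,\sigma_j$ replaced by independent copies of $U$. Since $r^3(z-r)_+\le z^4$, we have $0\le M_{ij}\le18$. By regularity $\mathbb E_{ij}|y_iy_j|\le1/N$. So the last term of $H$ is $O(1/N)$ everywhere.

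Put $c_1=r_*^3\phi(r_*)/2$ and $c_2=6r_*^3\,\mathbb E(X-r_*)_+$. If $r\to r_*$ and $\|y\|_\infty\to0$, the central limit theorem and uniform integrability give $M_{ij}\to c_2$, uniformly in $ij$. For a flat maximum cut $y$, Lemma 3.3(ii) then gives
$$N(H(y,r_*)-\Gamma_*)=-c_1+\gamma c_2(2\operatorname{mc}(G)-1)+o(1).\tag{6}$$

Take any sequence of graphs with $N\to\infty$, and points with $H(y,r)\ge\max H-\gamma^2/N$. By (6), $H(y,r)\ge\Gamma_*-O(1/N)$. Since $\Delta\ge0$, this forces $r\to r_*$ and $\Delta\to0$. So Lemma 3.3(i) applies.

Let $\xi=\sqrt N\,y$ and $\nu^2=\mathbb E_i(|\xi_i|-1)^2\le2$. Then
$$N\|y\|_4^4=1+\mathbb E_i(\xi_i^2-1)^2\ge1+\nu^2,\qquad-\mathbb E_{ij}\xi_i\xi_j\le2\operatorname{cut}(x)-1+2\nu.$$
The second inequality follows from Cauchy–Schwarz, replacing $\xi_i$ and then $\xi_j$ by its sign. Consequently
$$N(H(y,r)-\Gamma_*)\le-c_1+\gamma c_2(2\operatorname{cut}(x)-1)+(2\gamma c_2\nu-c_1\nu^2)+o(1).$$
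We have $2\gamma c_2\nu-c_1\nu^2\le\gamma^2c_2^2/c_1$. Comparison with (6) gives $\operatorname{cut}(x)\ge\operatorname{mc}(G)-O(\gamma)-o(1)$. Finally, a difference of $\gamma^2/N$ in $H$ is a difference of $64\gamma^2N^{-4}$ in $\bar f$. □

This completes the proof of Theorem 3.1.

### 3.3 Statistical queries

A *statistical query* of tolerance $\tau$ specifies a function $F:\mathbb R^d\to[-1,1]$, and receives $\mathbb E_\mu F$ with adversarial error at most $\tau$. Approximate costs, gradients and moments can all be obtained this way.

**Theorem 3.5.** *Fix $C\ge1$, and let $\rho$ be the biweight. Suppose an algorithm finds $x$ with $f(x)\le f^*+\varepsilon$ for every finitely supported $\mu$ on the unit ball, using only queries of tolerance $(\varepsilon/d)^C$. For all small $\varepsilon$, it makes $2^{\Omega(\varepsilon^{-1/3}/\log^{2/3}(1/\varepsilon))}$ queries on some input of dimension $d\le\varepsilon^{-1/3}$. The implied constant depends on $C$.*

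*Proof.* Let $d=N$ be the largest integer with $\varepsilon\le cN^{-3}\ln^{-2}N$, for a small constant $c$. Then $\tau=N^{-5C}$ is at most the tolerance, and at most $\varepsilon$. Choose $\omega=\Theta(\sqrt{\log N})$ such that $e^{-\omega^2/2}\le\tau^2/2$ and $\sin(\omega r_*)=1$.

Let $\mu_0$ be the law of $\sigma/\sqrt N$. For flat $y$, let $\mu_y$ have density $1+\chi_y$ relative to $\mu_0$, where $\chi_y=\sin(\omega S_y)$. Denote the corresponding objectives by $f_0$ and $f_y$.

*The optima differ.* The function $(z-r_*)^3\phi(z)$ has a triple zero at $r_*$. Repeated integration by parts therefore gives
$$\mathbb E[(X-r_*)_+^3\sin\omega X]=6\phi(r_*)\,\omega^{-4}\sin(\omega r_*)+O(\omega^{-5}).$$
The third derivative of $(z-r_*)_+^3\sin\omega z$ is $O(\omega^3(1+|z|^3))$. So replacing $X$ by $S_y$, one coordinate at a time, changes this expectation by $O(\omega^3/\sqrt N)$. By (4) and Lemma 3.3,
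$$\min f_y\le1-(4/N)^3\big(\Gamma_*+\Omega(\omega^{-4})\big),\qquad\min f_0\ge1-(4/N)^3\Gamma_*.$$
For small $c$ this gives $\min f_y\le\min f_0-3\varepsilon$.

*Queries rarely detect the difference.* Take a set $\mathcal Y$ of $2^{\Omega(N)}$ flat vectors with pairwise Hamming distances in $[N/4,3N/4]$; a random choice works. If $y,y'\in\mathcal Y$ are at distance $j>0$, then
$$|\mathbb E\chi_y\chi_{y'}|=\tfrac12\big|\cos^j(2\omega/\sqrt N)-\cos^{N-j}(2\omega/\sqrt N)\big|\le e^{-\omega^2/2}\le\tau^2/2.$$
Suppose a query $F$ has $|\mathbb E_{\mu_y}F-\mathbb E_{\mu_0}F|>\tau$ for $M$ vectors $y\in\mathcal Y$. With suitable signs,
$$M\tau\le\Big\|\sum\pm\chi_y\Big\|_2\le(M+M^2\tau^2/2)^{1/2},$$
so $M\le2/\tau^2$.

Let the oracle answer $\mathbb E_{\mu_0}F$ whenever that is legal. Fix the algorithm's random bits. On $\mu_0$ it makes at most $T$ queries and outputs some $x$. Count the loss at $x$ as one more query. For all but $2(T+1)/\tau^2$ vectors $y\in\mathcal Y$, the run on $\mu_y$ is identical, and
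$$f_y(x)\ge f_0(x)-\tau\ge\min f_y+2\varepsilon.$$
Averaging over $y$ and the random bits gives $2(T+1)/\tau^2\ge\frac34|\mathcal Y|$. Thus $T=2^{\Omega(N)}$. □

## 4 Approximation schemes

### 4.1 A random walk

Let $B$ be a closed ball of radius 1 containing $x^*$. Suppose that at each $x\in B$ we can draw a random direction $v$ with $\|v\|\le1$. A *$\lambda$-step* moves to the point of $B$ nearest to $x\pm\lambda v$, with a uniformly random sign. Call $x$ *$\lambda$-live* if
$$\mathbb E\exp\big(2|\langle v,x^*-x\rangle|/\lambda\big)\ge12.$$
The procedure $\mathtt{Walk}(x,D,\lambda)$ sets $T=\lceil2D/\lambda^2\rceil+1$. Starting at $x$, it takes a number of $\lambda$-steps chosen uniformly from $\{0,\dots,T\}$.

**Lemma 4.1.** *Suppose every point of $B$ outside a target set $S$ is $\lambda$-live. If $x\in B$ and $\|x-x^*\|^2\le D$, then $\mathtt{Walk}(x,D,\lambda)$ ends in $S$ with probability at least $\exp(-O(1+D/\lambda^2))$.*

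*Proof.* Let $\Phi(z)=\exp(-\|z-x^*\|^2/\lambda^2)\le1$. Projection onto $B$ does not increase the distance to $x^*$. So a step $z\to z'$ from a live point satisfies
$$\mathbb E\,\Phi(z')\ge e^{-1}\Phi(z)\,\mathbb E\cosh(2\langle v,x^*-z\rangle/\lambda)\ge(6/e)\Phi(z)\ge2\Phi(z).$$

Let $\pi_j(z)$ be the probability of visiting $S$ within $j$ steps from $z$. We claim that $\pi_j(z)\ge\Phi(z)-2^{-j}$. This is clear if $j=0$ or $z\in S$. Otherwise induction gives
$$\pi_j(z)\ge\mathbb E\,\Phi(z')-2^{1-j}\ge2(\Phi(z)-2^{-j}),$$
which implies the claim because $\pi_j\ge0$.

Hence $\pi_T(x)\ge\frac12e^{-D/\lambda^2}$. Given a visit, the walk stops at the first one with probability $1/(T+1)$. □

The same induction applies if the law of $v$ depends on the history, provided the liveness inequality always holds outside $S$.

Below, $v_x(p)=(p-x)/\|p-x\|$, and a normalized zero vector is taken to be zero.

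### 4.2 Smooth losses

Let $\rho$ be $s$-smooth. Put $w^*(p)=w(\|x^*-p\|^2)$ and $a=\mathbb Ew^*$.

**Lemma 4.2.** *We have $\mathbb E[w^*(p-x^*)]=0$ and $1-f^*\le a\le w(0)$. For every $x$,*
$$f(x)\le f^*+a\|x-x^*\|^2.$$

*Proof.* The first statement says $\nabla f(x^*)=0$. For $t<1$, concavity gives $1\le\rho(t)+w(t)(1-t)$. So $1-\rho\le w\le w(0)$, which bounds $a$. For the last statement, bound $\rho$ by its tangent at $\|x^*-p\|^2$, average, and use the first statement. □

At a point $x$, abbreviate $w=w(\|x-p\|^2)$ and put $g=\mathbb E[w\cdot(p-x)]$. We draw $v$ by one of three rules, each chosen with probability $1/3$:

- **(U)** $v=v_x(p)$, with $p\sim\mu$.
- **(W)** $v=v_x(p)$, with $p$ drawn proportionally to $(w+\varepsilon)\mu$.
- **(G)** $v=g/\|g\|$.

Set
$$q=s-1,\qquad m=6q,\qquad\delta=a^{1/q},\qquad\ell_\delta(D)=\max\{\delta^{1/2}D^{1/2},\ \delta^{1/4}D^{3/4}\}.$$
We write $\|\cdot\|_j$ for the $L_j$ norm of a random variable. The key lemma says that if random data points are poorly correlated with the direction to the optimum, then the gradient is well correlated with it.

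**Lemma 4.3.** *There is $c>0$, depending only on $\rho$, with the following property. Suppose $a\ge\varepsilon/2$. Let $x\in B$, $y=x^*-x$ and $D=\|y\|^2>0$. Then at least one of the following holds:*

*(i) $\|\langle v,y\rangle\|_m\ge c\,\ell_\delta(D)$ under rule (U) or rule (W);*

*(ii) $\|g\|\ge a\sqrt D/2$ and $\langle g/\|g\|,y\rangle\ge c\,\ell_\delta(D)$.*

*Proof.* Put $\lambda=c\,\ell_\delta(D)$, and suppose (i) fails. The implied constants below do not depend on $c\le1$.

Let $Z=\langle p-x,y\rangle$ if $\|p-x\|\le3$, and $Z=0$ otherwise. In the latter case $w=w^*=0$, because $\|y\|\le2$. Since $|Z|\le3|\langle v_x(p),y\rangle|$, for $1\le j\le m$ we have
$$\mathbb E|Z|^j\lesssim\lambda^j,\qquad\mathbb E[w|Z|^j]\lesssim(\mathbb Ew+\varepsilon)\lambda^j.\tag{7}$$

Put $u=w^{1/q}$ and $u^*=(w^*)^{1/q}$, so $\|u^*\|_q=\delta$. With $L$ the Lipschitz constant from the definition of smoothness,
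$$|u-u^*|\le R:=L(2|Z|+D).$$
Lemma 4.2 gives
$$\mathbb E[w^*(p-x)]=ay,\qquad\mathbb E[w^*Z]=aD.\tag{8}$$

**Case 1: $D\ge\delta$.** Here $\lambda=cD(\delta/D)^{1/4}\le D$. Thus $\|u\|_q\le\delta+\|R\|_q\lesssim D$. Also $\varepsilon\le2a\le2D^q$, so $\mathbb Ew+\varepsilon\lesssim D^q$.

On the event $Z>D/2$ we have $w^*\le(u+R)^q\lesssim w+Z^q$. By (8) and (7),
$$\begin{aligned}\frac{aD}2\le\mathbb E[w^*Z\,\mathbf 1_{Z>D/2}]&\lesssim D^{-4q}\,\mathbb E\big[w|Z|^{4q+1}+|Z|^{5q+1}\big]\\&\lesssim D^{q+1}(\lambda/D)^{4q}=c^{4q}aD.\end{aligned}$$
For small $c$ this is impossible.

**Case 2: $D<\delta$.** Here $\lambda=c\sqrt{\delta D}$ and $\|R\|_{2q}\lesssim\sqrt{\delta D}\le\delta$. We have $|w-w^*|\le q(u^*+R)^{q-1}R$. Hölder's inequality yields
$$\mathbb E|w-w^*|\lesssim\delta^{q-1}\|R\|_q\lesssim a\sqrt{D/\delta},$$
$$\mathbb E\big[|w-w^*||Z|\big]\lesssim\delta^{q-1}\|R\|_{2q}\|Z\|_{2q}\lesssim c\,aD.$$

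For small $c$, (8) now gives $\langle g,y\rangle=\mathbb E[wZ]\ge aD/2$. In particular $\|g\|\ge a\sqrt D/2$. Since $\delta\lesssim1$, (8) also gives
$$\|g\|\le a\sqrt D+3\,\mathbb E|w-w^*|\lesssim a\sqrt{D/\delta}.$$
Thus $\langle g/\|g\|,y\rangle\gtrsim\sqrt{\delta D}$, and (ii) holds for small $c$. □

Because $e^z\ge z^m/m!$ for $z\ge0$, either alternative makes $x$ $\lambda$-live for all $\lambda\le c'\ell_\delta(D)$. Here $c'>0$ depends only on $\rho$.

**Algorithm 1:** $\mathtt{Trial}(\mu,\varepsilon)$

1. Draw $p_0\sim\mu$. If $f(p_0)=0$, return $p_0$.
2. Let $B$ be the unit ball about $p_0$. Set $x\leftarrow p_0$ and $D_j=2^{1-j}f(p_0)$.
3. Guess, uniformly at random, a power of two $\hat\delta\in[\varepsilon/4,\,w(0)^{1/q}]$ and an integer $0\le J\le O(\log(1/\varepsilon))$.
4. For $j=0,\dots,J-1$, set $\lambda_j=c'\ell_{\hat\delta}(D_j/2)$ and $x\leftarrow\mathtt{Walk}(x,D_j,\lambda_j)$.
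5. Return $x$.

**Theorem 4.4.** *For an $s$-smooth loss, a point with $f(x)\le(1+\varepsilon)f^*$ can be found in time $nd\cdot2^{O(\varepsilon^{-1/s})}$.*

*Proof.* Each walk has $O(1+1/\hat\delta)$ steps, so a trial takes time $nd\operatorname{poly}(1/\varepsilon)$. We show that it succeeds with probability $2^{-O(\varepsilon^{-1/s})}$. The theorem follows by repeating and keeping the best output.

If $f^*=0$ then $p_0$ is optimal. If $f^*\ge1/(1+\varepsilon)$ then every point is acceptable. In the remaining case $a\ge1-f^*\ge\varepsilon/2$. By Markov's inequality, with probability at least $\varepsilon/2$,
$$\rho(\|p_0-x^*\|^2)\le(1+\varepsilon)f^*<1.\tag{9}$$
Assume this. Then $x^*\in B$ and $\|p_0-x^*\|^2\le2f^*\le D_0$. By Lemma 4.2, $D_0\lesssim f^*$.

The least $J$ with $aD_J\le\varepsilon f^*$ is therefore $O(\log(1/\varepsilon))$. With probability $\Omega(\log^{-2}(1/\varepsilon))$ we guess this $J$, together with $\hat\delta\in(\delta/2,\delta]$.

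The target of walk $j$ is $\{z:\|z-x^*\|^2\le D_{j+1}\}$. Since $\ell_\delta(D)$ increases in both arguments, all points of $B$ outside the target are $\lambda_j$-live. If every walk succeeds, the output is acceptable by Lemma 4.2.

We have $\lambda_j\ge c'\ell_\delta(D_j)/2$. So by Lemma 4.1, all walks succeed with probability $\exp(-O(J+\Sigma))$, where
$$\Sigma=\sum_{j<J}\frac{D_j}{\ell_\delta(D_j)^2}=\sum_{j<J}\frac1\delta\min\{1,(\delta/D_j)^{1/2}\}\le\sum_{j<J}(aD_j)^{-1/s}.\tag{10}$$
The inequality uses $\min\{1,z^{1/2}\}\le z^{1/s}$ and $a=\delta^{s-1}$.

If $f^*\le1/2$ then $\delta\ge1/2$, and the middle expression is at most $2J$. If $f^*>1/2$ then $aD_j>\varepsilon/2$ for $j<J$, and the last sum is a geometric series of value $O(\varepsilon^{-1/s})$. □

The analysis uses only moments of the directions. This gives an upper bound in the model of Theorem 3.5, where only queries are counted.

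**Theorem 4.5.** *For an $s$-smooth loss there is a constant $C$ such that, for $\mu$ supported in the unit ball, a point with $f(x)\le f^*+\varepsilon$ can be found with $d^{O(1)}2^{O(\varepsilon^{-1/s})}$ statistical queries of tolerance $(\varepsilon/d)^C$.*

*Proof.* We may assume $f^*<1-\varepsilon$, so $a>\varepsilon$. By Lemma 4.2, $x^*$ is a weighted mean of the data. Take $B$ to be the unit ball, start at the origin, and put $D_j=2^{-j}$. The correct $J$ is now the least with $aD_J\le\varepsilon/2$. The bound (10) again gives $\Sigma=O(\varepsilon^{-1/s})$.

Liveness is needed only where $D\gtrsim\varepsilon$, and there $\ell_\delta(D)\gtrsim\varepsilon$. At each step, use $O(d^m)$ queries to estimate $g$ and the tensors $\mathbb Ev^{\otimes m}$ under rules (U) and (W). The normalizing factor of (W) is at least $\varepsilon$. So for large $C$, all entrywise errors are below any prescribed fixed power of $\varepsilon/d$.

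Replace (U) and (W) by any distributions on the unit ball whose tensors agree with the estimates up to this error. The true distributions show that such choices exist. In (G), use the estimate of $g$.

Alternative (i) of Lemma 4.3 survives with $c/2$ in place of $c$, because $m$ is even and $\mathbb E\langle v,y\rangle^m=\langle\mathbb Ev^{\otimes m},y^{\otimes m}\rangle$. The correlation in (ii) survives too, because there $\|g\|\gtrsim\varepsilon^{3/2}$. So the analysis of a trial applies with a smaller $c'$. One more query per trial selects an output within $\varepsilon/2$ of the best. □

### 4.3 The truncated distance

Now $f(x)=\mathbb E\min\{\|x-p\|,1\}$, and we use rule (U) alone. Let $I=\{p:\|p-x^*\|<1\}$ and $\beta=\mu(I)\ge1-f^*>0$. Write $\mathbb E_I$ for expectation conditional on $I$.

**Lemma 4.6.** *Let $y=x^*-x$, $D=\|y\|^2>0$ and $Y=\langle v_x(p),y\rangle$. Then*
$$\mathbb E_I|Y|\ge\max\left\{\frac{f(x)-f^*}{\beta},\ \ \frac25\cdot\frac D{2f^*+\sqrt D}\right\}.$$

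*Proof.* The convex function $F(z)=\beta\,\mathbb E_I\|z-p\|+1-\beta$ is at least $f$, with equality at $x^*$. So $x^*$ minimizes $F$. Hence there are vectors $v^*(p)$ of norm at most 1 with $\mathbb E_Iv^*=0$ and $p-x^*=r^*v^*$, where $r^*=\|p-x^*\|$.

Put $r=\|p-x\|$, $v=v_x(p)$ and $\kappa=1-\langle v,v^*\rangle\ge0$. From $y=rv-r^*v^*$ we get
$$Y=r-r^*+r^*\kappa,\qquad Y-\langle v^*,y\rangle=(r+r^*)\kappa,\qquad D=(r-r^*)^2+2rr^*\kappa.$$
The first identity gives $\mathbb E_IY\ge(F(x)-f^*)/\beta$, which proves the first bound. The second gives $\mathbb E_I[(r+r^*)\kappa]=\mathbb E_IY$. The third and the first give
$$\frac D{r+r^*}\le|r-r^*|+\tfrac12(r+r^*)\kappa\le|Y|+\tfrac32(r+r^*)\kappa.$$
Thus $\mathbb E_I[D/(r+r^*)]\le\frac52\mathbb E_I|Y|$. Finally $\mathbb E_I(r+r^*)\le2\mathbb E_Ir^*+\sqrt D\le2f^*+\sqrt D$, and Jensen's inequality gives the second bound. □

**Theorem 4.7.** *For the truncated distance, a point with $f(x)\le(1+\varepsilon)f^*$ can be found in time $nd\cdot2^{O(1/\varepsilon)}$.*

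*Proof.* As before, assume $0<f^*<1/(1+\varepsilon)$, so $\beta\ge\varepsilon/2$. Start at a random $p_0$, let $B$ be the unit ball about it, and assume (9). Then $\|p_0-x^*\|\le2f^*$ and $f^*\le f(p_0)\le3f^*$. Put $D_j=2^{2-j}f(p_0)^2$, so $\sqrt{D_j}\le6f^*$.

Guess a power of two $\hat\beta\in(\beta/2,\beta]$, and the least $J$ with $D_J\le\varepsilon(f^*)^2/\beta$. Each has $O(\log(1/\varepsilon))$ possible values. We have $J\ge1$, so $D_J>\varepsilon(f^*)^2/(2\beta)$. For $j=0,\dots,J$, set $x\leftarrow\mathtt{Walk}(x,D_j,\lambda_j)$, where
$$\lambda_j=\frac{D_j}{20f(p_0)\ln(12/\hat\beta)}.$$

For $j<J$ the target is $\{z:\|z-x^*\|^2\le D_{j+1}\}$. For $j=J$ it is $\{z:f(z)\le(1+\varepsilon)f^*\}$. Outside the target, Lemma 4.6 gives $\mathbb E_I|Y|\ge D_j/(40f^*)$. Here we use its second bound for $j<J$ and its first for $j=J$. By Jensen's inequality,
$$\mathbb Ee^{2|Y|/\lambda_j}\ge\beta\exp(2\mathbb E_I|Y|/\lambda_j)\ge12,$$
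so these points are live. Moreover
$$\sum_{j\le J}\frac{D_j}{\lambda_j^2}\lesssim\frac{(f^*)^2\ln^2(24/\beta)}{D_J}\lesssim\frac{\beta\ln^2(24/\beta)}\varepsilon\lesssim\frac1\varepsilon.$$
By Lemma 4.1 a trial succeeds with probability $2^{-O(1/\varepsilon)}$. It takes time $nd\operatorname{poly}(1/\varepsilon)$ whatever the guesses. Repeat and keep the best output. □

## 5 Applications

### 5.1 Clustering with outliers

**Corollary 5.1.** *For every fixed $k$, the running-time bounds excluded in Theorem 3.1 are also excluded, for the same losses and under the same hypotheses, for finding a $(1+\varepsilon)$-approximate minimizer of $\sum_{p\in P}\min_{i\le k}\rho(\|p-c_i\|^2)$ with $P\subset\mathbb R^d$.*

*Proof.* Take a one-center instance of $n$ points in the unit ball. Add $k-1$ locations of multiplicity $2n$, at distance at least 4 from the origin and from each other. The optimum is at most $nf^*$, so a $(1+\varepsilon)$-approximate solution costs less than $2n$.

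Such a solution has a center within distance 1 of each new location. These centers give loss 1 on all original points. The remaining center $x$ therefore satisfies $f(x)\le(1+\varepsilon)f^*$. □

Table 1 of [15] (September 2011 version) lists the time $ndk^{O(k)}+(k\varepsilon^{-2}\log n)^k$ for $(1+\varepsilon)$-approximation of M-estimators, and of $k$-median with penalties, in $\mathbb R^d$. For fixed $k$ this is polynomial in $n$, $d$ and $1/\varepsilon$. If $d$ is read as part of the input, no such bound holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for $k=1$. The core-set theorems of [15] are unaffected.

### 5.2 Optimizing over a core-set

By concavity, each of our losses satisfies the log-log Lipschitz condition of [15] with exponent 2. For $k=1$, [15, Theorem 4.3] then gives a weighted subset of size $O(\varepsilon^{-2}d\log^2n)$ that preserves $f$ everywhere within a factor $1\pm\varepsilon$, with probability $0.99$. Its construction takes time $O(nd)+\operatorname{poly}(d,\log n,1/\varepsilon)$.

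Our algorithms accept weighted data. Running them on this core-set gives a $(1+\varepsilon)$-approximate center in time
$$O(nd)+2^{O(\varepsilon^{-1/s})}(d\log n)^{O(1)},$$
with $s$ as in Table 1. Under randomized Gap-ETH, the exponent $\varepsilon^{-1/s}$ is optimal up to a constant factor for the truncated distance and for the Hampel and Andrews losses.

For the biweight, it remains open whether an unrestricted algorithm can lower the power $1/3$. Such an algorithm could not work through statistical queries of inverse-polynomial tolerance alone (Theorem 3.5), and under randomized ETH it could not go below $1/4$ (Theorem 3.1).
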